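# The Exact Cost of Demonstrating Inter-Regional Consistency in Multi-Regional Clinical Trials

Claude

*Autonomous unpublished manuscript*

## Summary

In a multi-regional clinical trial (MRCT), one pooled result is offered as evidence for patients in many regions, and regulators ask whether the benefit is consistent across those regions. Existing criteria do not tell us how many patients such a conclusion requires, where they should be enrolled, or how the data are best analyzed. Here, we answer these questions for the claim that regions without benefit hold less than a share $\epsilon$ of the target population. The test must be valid whatever the regional effects are, and it must have prescribed power when they all lie in a planning range. We first characterize the order of the smallest sample size for any number of regions of any sizes. For $k$ regions of comparable size, the order is $k^{1-1/(2m)}$, where the integer $m$ jumps at explicit thresholds given by Chebyshev polynomials. As $k$ grows, we then obtain the exact leading constant, an optimal allocation, and a test that attains the power envelope. The test remains valid without an outcome model. In contrast, every criterion that is monotone in the regional estimates requires a sample size of order at least $k/\log k$.

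## 1 Introduction

A multi-regional clinical trial (MRCT) is usually powered for an overall treatment effect, although approval decisions are made region by region. ICH (2017) therefore calls for an evaluation of inter-regional consistency, and recommends an allocation of patients that lies between proportional and equal allocation. The best known criteria require a regional estimate to retain half of the overall estimate, or all regional estimates to be positive (PMDA, 2007). Regional sample sizes are commonly chosen to make such an event likely when the true effects are equal (Kawai et al., 2008; Ikeda and Bretz, 2010), and recent work allows for covariate shift between regions (Qing et al., 2026). These calculations describe particular criteria and do not show what the best possible trial could establish.

Zhang, Shao, Zhang and Liu (2026) point out the lack of agreement on how consistency should be assessed. They suggest that efficient estimation of regional effects could reduce the importance of the question, and they propose a g-computation estimator that borrows across regions through the adaptive lasso. Their guarantees hold at fixed distributions. When error rates must be controlled for all values of the effects elsewhere, borrowing does little for a single region (Kopp-Schneider et al., 2020; Meng and Li, 2026). Establishing benefit separately in $k$ regions thus costs $k$ conventional trials. This leaves open the cost of establishing that the pooled conclusion is correct for most patients.

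In this article, we determine that cost, optimizing over the test and the allocation together. Our null hypothesis is a weighted version of the partial conjunction hypothesis of Benjamini and Heller (2008), a standard formulation of replicability. Wang and Owen (2019) characterized the admissible monotone tests of this hypothesis. Non-monotone tests are known to offer some improvement (see also Berger, 1989). We find the power envelope over all tests and show that the improvement is polynomial in $k$. The closest quantitative results are those of Brennan et al. (2020), who bound the fraction of effects above a threshold, and Carpentier et al. (2021), who obtain minimax rates for a minimum effect. Both take the precision of the observations as given. To our knowledge, the thresholds, exact constants and optimal allocations found here are new.

Several of our tools are established ones. Unbiased estimation of polynomials, paired with moment-matching priors, comes from Lepski et al. (1999) and Cai and Low (2011). Wu and Yang (2019) use Chebyshev polynomials in this way, and Polyanskiy and Wu (2019) develop the underlying duality. Sharp testing bounds from product priors are treated by Ingster and Suslina (2003). The role of the first unmatched moment in very noisy data is familiar from Bandeira et al. (2020). Allocation in proportion to a power of population size was proposed for surveys by Bankier (1988).

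Section 2 presents the method and the main results, Section 3 illustrates them, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 Methodology

Consider a 1:1 randomized MRCT in regions $r=1,\dots,k$. Region $r$ holds a known share $p_r>0$ of the target population, with $\sum_rp_r=1$. It enrolls $n_r\ge0$ patients and has mean treatment difference $\delta_r$. We start from the usual planning model of independent estimates
$$\widehat\delta_r\sim N(\delta_r,\sigma^2/n_r),\qquad r=1,\dots,k,\tag{1}$$
with $\sigma$ known. The allocation $\boldsymbol n=(n_1,\dots,n_k)$ is fixed in advance, its entries are treated as real numbers, and its total is $N$. A region with $n_r=0$ supplies no data.

To relate (1) to patient data, let $Y$ be the outcome, $A\in\{0,1\}$ the treatment and $\boldsymbol W$ the baseline covariates. For any prespecified function $f$, randomization implies that
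$$D=2(2A-1)\{Y-f(\boldsymbol W)\}$$
has mean $\delta_r$ in region $r$. If $Y$ equals $f(\boldsymbol W)+(A-1/2)\delta_r$ plus an independent $N(0,\sigma^2/4)$ error, the regional averages of $D$ are sufficient and satisfy (1). Our bounds for arbitrary tests therefore cover every analysis of patient data that is valid in this model, however it borrows information.

The share of the population living in regions without benefit is $H(\boldsymbol\delta)=\sum_rp_rI(\delta_r\le0)$. We declare consistency by rejecting
$$H_0:\ H(\boldsymbol\delta)\ge\epsilon,\tag{2}$$
where $0<\epsilon<1$. A nonzero clinical margin is handled by shifting the effects. Fix $\alpha,\beta\in(0,1/2)$ and a planning range $0<a\le b<\infty$. A test, possibly randomized, has *level* $\alpha$ if it rejects with probability at most $\alpha$ at every $\boldsymbol\delta\in\mathbb R^k$ satisfying (2). Its *power* is its smallest rejection probability on $[a,b]^k$. The planning range thus plays no part in validity.

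Let $\mathrm{Pow}(\boldsymbol n)$ be the supremum of the power over level $\alpha$ tests. Let $N^*$ be the infimum of $N$ over all allocations for which some level $\alpha$ test has power at least $1-\beta$.

Our approach is to bound the indicator in $H$ by a polynomial. Let $\mathcal P_j$ be the set of polynomials $P$ of degree at most $2j$ with $P(x)\ge I(x\le0)$ for all real $x$, and write $e(P)=\max_{[a,b]}P$. Given such a polynomial $P_r$ for each region, define
$$\widehat H=\sum_rp_r\widehat P_r,\qquad \widehat P_r=\sum_{i\ge0}\frac{P_r^{(2i)}(\widehat\delta_r)}{i!}\left(-\frac{\sigma^2}{2n_r}\right)^i.\tag{3}$$
The statistic $\widehat P_r$ is unbiased for $P_r(\delta_r)$. Hence the mean of $\widehat H$ is always at least $H(\boldsymbol\delta)$, and on the planning range it is at most $\sum_rp_re(P_r)$.

Let $T_j$ be the Chebyshev polynomial of the first kind. When $a<b$, the minimum of $e$ over $\mathcal P_j$ and a polynomial attaining it are
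$$\epsilon_j=T_j\!\left(\frac{b+a}{b-a}\right)^{-2},\qquad Q_j(x)=\epsilon_j\,T_j\!\left(\frac{a+b-2x}{b-a}\right)^2.\tag{4}$$
In all cases $\epsilon_0=1$ and $Q_0=1$. When $a=b$, we put $\epsilon_j=0$ and $Q_j(x)=(1-x/a)^2$ for $j\ge1$.

A higher degree gives a tighter bound but requires more patients. This trade-off is summarized by
$$S(t)=\inf\Big\{\sum_{r:\,j_r\ge1}p_r^{1/(2j_r)}:\ j_1,\dots,j_k\in\{0,1,2,\dots\},\ \sum_rp_r\epsilon_{j_r}\le t\Big\}.$$

**Theorem 1.** *For $0<\eta<\epsilon$ there are constants $c,C>0$, depending only on $(\alpha,\beta,b/a,\eta)$, such that for every $k$ and all shares $p_1,\dots,p_k$,*
$$c\,S(\epsilon+\eta)\le N^*a^2/\sigma^2\le C\,S(\epsilon-\eta).$$
*The upper bound is attained by a test based on (3) with $P_r=Q_{j_r}$.*

For example, suppose that the shares are equal and $\epsilon_m<\epsilon<\epsilon_{m-1}$. For small $\eta$, taking every $j_r=m$ is feasible, and any feasible choice has $j_r\ge m$ in a fixed fraction of the regions. Thus $N^*$ is of order $k^{1-1/(2m)}\sigma^2/a^2$. As the tolerance tightens, the exponent moves in steps through $1/2,3/4,5/6,\dots$.

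We next find exact constants. The symbol $\asymp$ means that a ratio is bounded away from zero and infinity, uniformly in $r$ and $k$.

**Condition C.** As $k\to\infty$, $p_r\asymp1/k$. The quantities $\alpha,\beta,\epsilon$ and $b/a$ are fixed, and $\epsilon_m<\epsilon<\epsilon_{m-1}$ for an integer $m\ge1$.

The effect size $a/\sigma$ may vary with $k$, so a region can have many patients and yet little power of its own. For $P\in\mathcal P_m$, let $\ell(P)\ge0$ be the coefficient of $x^{2m}$. For $\boldsymbol P=(P_1,\dots,P_k)\in\mathcal P_m^k$, put
$$u_r=p_r\ell(P_r),\qquad g=\epsilon-\sum_rp_re(P_r),\qquad s^2=(2m)!\sum_ru_r^2(\sigma^2/n_r)^{2m}.$$
With $z_\alpha=\Phi^{-1}(1-\alpha)$, the proposed upper confidence bound for $H(\boldsymbol\delta)$ is
$$U=\widehat H+z_\alpha s,$$
and consistency is declared when $U<\epsilon$. Define $\Lambda(\boldsymbol n)=\sup\{g/s:\boldsymbol P\in\mathcal P_m^k,\ g>0\}$.

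**Theorem 2.** *Assume Condition C and $n_ra^2/\sigma^2\asymp k^{-1/(2m)}$. Then*
$$\mathrm{Pow}(\boldsymbol n)=\Phi\{\Lambda(\boldsymbol n)-z_\alpha\}+o(1).$$
*For each $\eta>0$, the polynomials can be chosen so that*
$$\liminf_{k\to\infty}\ \inf_{\boldsymbol\delta\in\mathbb R^k}\mathrm P\{H(\boldsymbol\delta)\le U\}\ge1-\alpha\tag{5}$$
*and the proposed test has power at least $\mathrm{Pow}(\boldsymbol n)-\eta$ for all large $k$.*

To optimize the allocation, let $\rho=2/(2m+1)$ and $\|\boldsymbol u\|_\rho=(\sum_ru_r^\rho)^{1/\rho}$, and define
$$\Gamma=\inf\{\|\boldsymbol u\|_\rho/g:\boldsymbol P\in\mathcal P_m^k,\ g>0\}.$$

**Theorem 3.** *Under Condition C, $N^*/N^\circ\to1$, where*
$$N^\circ=\sigma^2\left\{\sqrt{(2m)!}\,(z_\alpha+z_\beta)\,\Gamma\right\}^{1/m}\asymp\frac{\sigma^2}{a^2}\,k^{1-1/(2m)}.$$
*For each $\eta>0$ and all large $k$, a total of $(1+\eta)N^\circ$ suffices for a test based on (3), with suitable near-minimizers in $\Gamma$ and $n_r\propto u_r^\rho$. The constant has a closed form in the following cases.*

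*(i) If $a=b$ and $p_r=1/k$, then*
$$N^\circ=\frac{\sigma^2}{a^2}(z_\alpha+z_\beta)\frac{1-\epsilon}{\epsilon}\sqrt{2k}.$$

*(ii) Let $a<b$, $\omega_r=p_r^\rho/\sum_ip_i^\rho$ and $\kappa=\{(1-\epsilon_m)a/b\}^{1/2}$. Suppose that*
$$(\epsilon-\epsilon_m)\max_r\frac{\omega_r}{p_r}\le\frac{\rho\,\epsilon_m\kappa}{1-\kappa}.\tag{6}$$
*Then the choices $P_r=Q_m$ and $n_r\propto p_r^{2/(2m+1)}$ are asymptotically optimal, and*
$$\Gamma=\frac{4^{2m-1}\epsilon_m\|\boldsymbol p\|_\rho}{(b-a)^{2m}(\epsilon-\epsilon_m)}.$$

Case (ii) gives a precise form to the compromise recommended by ICH (2017). Proportional allocation has exponent 1 and equal allocation has exponent 0, while the optimal exponents are $2/3,2/5,2/7,\dots$.

Normal outcomes are not needed to attain $N^\circ$. Write $P_r(x)=\sum_ic_{ri}x^i$. Replace $\widehat P_r$ by $\sum_ic_{ri}M_{ri}$, where $M_{r0}=1$ and $M_{ri}$ averages the product of the values of $D$ over all sets of $i$ distinct patients in region $r$.

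**Proposition 1.** *Suppose that patients are independent, identically distributed within regions, and that $\min_rn_r\to\infty$. With this replacement, (5) and the sufficiency of $(1+\eta)N^\circ$ in Theorem 3 hold uniformly over all distributions for which $\mathrm{Var}(D)\le\sigma^2$ and $\mathrm E(D-\delta_r)^4\le C\sigma^4$ in every region, for a fixed $C$.*

Finally, call a test *monotone* if its rejection probability, given the data, is nondecreasing in each $\widehat\delta_r$. Examples include requiring all estimates to exceed a threshold, counting favorable regions, and the usual partial conjunction tests.

**Theorem 4.** *Under Condition C there is a $c>0$ such that, for all large $k$ and every allocation, a monotone level $\alpha$ test with power at least $1-\beta$ requires $N\ge c\,(\sigma^2/a^2)\,k/\log k$.*

The reason is that a favorable average can be produced by very large effects in a few regions. An efficient test counts unusually favorable estimates as evidence of heterogeneity, which a monotone test cannot do.

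## 3 Illustration

Table 1 evaluates (4) for three planning ranges, with tolerance $\epsilon=0.05$. The ratio $b/a=3$ corresponds to regional effects between 50% and 150% of a target value.

**Table 1.** Thresholds and sample size orders for $\epsilon=0.05$.

| $b/a$ | $\epsilon_1$ | $\epsilon_2$ | $\epsilon_3$ | $m$ | Order of $N^*a^2/\sigma^2$ | $\rho$ |
|---|---|---|---|---|---|---|
| 1.5 | 1/25 | 1/2401 | 1/235225 | 1 | $k^{1/2}$ | 2/3 |
| 3 | 1/4 | 1/49 | 1/676 | 2 | $k^{3/4}$ | 2/5 |
| 5 | 4/9 | 4/49 | 1/81 | 3 | $k^{5/6}$ | 2/7 |

In the first row, $\kappa=0.8$, and (6) holds whenever no region is oversampled more than tenfold. A region with ten times the population of another should then enroll about 4.6 times as many patients.

A conventional trial for a common effect $a$ needs $\sigma^2(z_\alpha+z_\beta)^2/a^2$ patients. Suppose instead that we wish to show benefit in a majority of 200 equally weighted centers, with $a=b$, $\alpha=0.025$ and $\beta=0.1$. Case (i) gives about 6.2 times the conventional size, whereas showing benefit separately in each center takes 200 times that size. The value 6.2 is a first-order approximation whose finite-sample accuracy we have not studied by simulation.

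## 4 Discussion

Demonstrating inter-regional consistency has a cost of its own, lying strictly between the costs of establishing an overall effect and of establishing every regional effect. The lower bounds cover all tests, so no method of selective borrowing or shrinkage can reduce this cost while keeping the type I error controlled. The bound $U$ also has a direct interpretation for regulators. It limits the share of patients who live in regions where the treatment has no average benefit, although it does not identify those regions.

Some limitations remain. Theorem 1 holds for every $k$, but the exact constants concern many regions, and convergence may be slow when $m$ is large. Condition C excludes the boundary values $\epsilon=\epsilon_j$ and tolerances that shrink with $k$. Error rates are evaluated for a fixed allocation, as is customary in MRCTs. If regions were drawn at random and errors were averaged over that draw, a number of regions depending only on $\epsilon$ and the error rates would suffice. Such designs, and data-dependent allocations, are outside the scope of our lower bounds.

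## Appendix: Proofs

Replacing $\delta_r$ by $\delta_r/a$ and $n_r$ by $n_ra^2/\sigma^2$, we take $a=\sigma=1$ except when deriving closed forms. Constants $c,C$ may change between occurrences and never depend on $k$. We write $\phi$ for the standard normal density. The Hermite polynomials are defined by $e^{tz-t^2/2}=\sum_it^i\mathrm{He}_i(z)/i!$. They are orthogonal under $\phi$, with squared norms $i!$.

In the three lemmas, $m$ is any positive integer, with $m=1$ if $a=b$. Put
$$\ell_*=\ell(Q_m),\qquad\mathcal K=\{P\in\mathcal P_m:\ell(P)\le\ell_*,\ e(P)\le1\},\qquad h(d)=\inf_{P\in\mathcal P_m}\{e(P)+d\,\ell(P)\}.$$
On $d\ge0$, the function $h$ is nondecreasing and takes values in $[0,1]$.

**Lemma A.1.** *(a) The minimum of $e$ over $\mathcal P_j$ is $e(Q_j)=\epsilon_j$.*

*(b) The set $\mathcal K$ is compact and convex. Any member of $\mathcal P_m$ can be replaced by a member of $\mathcal K$ without increasing $e$ or $\ell$.*

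*(c) For each $y<\epsilon_{m-1}$ there is a $t_0>0$ such that $P\in\mathcal K$ and $\ell(P)\le t_0$ imply $e(P)\ge y$. In particular, $h(d)\ge y$ for all large $d$.*

*Proof.* (a) The cases $j=0$ and $a=b$ are immediate. Otherwise, $Q_j\in\mathcal P_j$ because $T_j$ increases on $[1,\infty)$, and $e(Q_j)=\epsilon_j$. Recall that a polynomial of degree at most $2j$ bounded in absolute value by 1 on $[-1,1]$ is bounded by $T_{2j}$ on $[1,\infty)$. For $P\in\mathcal P_j$ we have $|2P/e(P)-1|\le1$ on $[a,b]$. Since $P(0)\ge1$ and $T_{2j}=2T_j^2-1$, it follows that $2/e(P)-1\le2/\epsilon_j-1$.

(b) The set is closed and convex. If $a<b$, it is bounded because its members are uniformly bounded on an interval. If $a=b$, write $P=\ell(x-a)^2+B(x-a)+e(P)$. Nonnegativity gives $B^2\le4\ell e(P)$, so the set is again bounded. For the last claim, replace $P$ by $Q_m$ if $\ell(P)>\ell_*$, and otherwise by 1 if $e(P)>1$.

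(c) A nonnegative polynomial cannot have odd degree. Hence $\ell(P)=0$ implies $P\in\mathcal P_{m-1}$ and $e(P)\ge\epsilon_{m-1}$. Compactness now gives $t_0$, and (b) gives $h(d)\ge\min(y,dt_0)$. ∎

**Lemma A.2.** *Let $d>0$ and $y_0<h(d)$. There are finitely supported distributions $F$ on $\mathbb R$ and $G$ on $[a,b]$ such that*
$$F(-\infty,0]\ge y_0,\qquad\int x^i\,d(F-G)=0\quad(i<2m),\qquad\int x^{2m}\,d(F-G)=d.$$

*Proof.* Consider all vectors $(v_1,\dots,v_{2m},y)$ with $v_i=\int x^i\,d(F-G)$ and $y\le F(-\infty,0]$, for finitely supported $F$ on $\mathbb R$ and $G$ on $[a,b]$. They form a convex set. If it omits $(0,\dots,0,d,y_0)$, there is a nonzero vector $(c_1,\dots,c_{2m},\lambda)$ with $\sum_ic_iv_i-\lambda y\ge c_{2m}d-\lambda y_0$ on the set. Letting $y\to-\infty$ shows that $\lambda\ge0$. With $q(x)=\sum_ic_ix^i$, point masses give
$$q(x)-q(x')-\lambda I(x\le0)\ge c_{2m}d-\lambda y_0,\qquad x\in\mathbb R,\ x'\in[a,b].$$

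If $\lambda>0$, then $P=y_0+(q-\max_{[a,b]}q-c_{2m}d)/\lambda$ belongs to $\mathcal P_m$. It satisfies $e(P)+d\ell(P)=y_0<h(d)$, a contradiction.

If $\lambda=0$, then $q$ is bounded below, so $c_{2m}\ge0$. Taking $x=x'$ forces $c_{2m}=0$. Every point of $[a,b]$ is therefore a global minimizer of $q$. If $a<b$, this makes $q$ constant. If $a=b$, then $q$ is linear and bounded below, so it is again constant. In either case all $c_i$ vanish, a contradiction. ∎

**Lemma A.3.** *Fix $F,G$ as in Lemma A.2. For $0\le n\le1$, let $f_F(z)=\int\phi(z-\sqrt n\,x)\,dF(x)$, define $f_G$ likewise, and put $V=f_F/f_G-1$. Under the density $f_G$,*
$$\mathrm EV=0,\qquad\mathrm EV^2=n^{2m}\{d^2/(2m)!+O(\sqrt n)\},\qquad\mathrm EV^4=O(n^{4m}).$$

*Proof.* The supports are bounded. Taylor expansion of $e^{tz-t^2/2}$ in $t$ therefore gives
$$(f_F-f_G)/\phi=n^m\{d\,\mathrm{He}_{2m}(z)/(2m)!+O(\sqrt n\,e^{C|z|})\}.$$
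Also $|\log(f_G/\phi)|\le C\sqrt n(1+|z|)$, so $f_G/\phi$ and its reciprocal both equal $1+O(\sqrt n\,e^{C|z|})$. Integration against $\phi$ gives the second and fourth moments. The mean is zero because both densities integrate to 1. ∎

The upper bounds use an expansion of (3). Let $Z_r=\sqrt{n_r}(\widehat\delta_r-\delta_r)$ and $\xi_{ri}=n_r^{-i/2}\mathrm{He}_i(Z_r)$. The operation in (3) maps $(x-\delta_r)^i$ to $\xi_{ri}$. Hence
$$\widehat H=\mu+\sum_r\sum_{i\ge1}p_rP_r^{(i)}(\delta_r)\frac{\xi_{ri}}{i!},\qquad\mu=\sum_rp_rP_r(\delta_r)\ge H(\boldsymbol\delta).\tag{A.1}$$
For $i\ge1$, the $\xi_{ri}$ are centered and uncorrelated, with variances $i!\,n_r^{-i}$.

Put $y_r=p_r\{1+P_r(\delta_r)\}$, so that $\sum_ry_r=1+\mu$. Suppose that $P_r$ has degree $2j$ and bounded coefficients, and that $(1+|x|)^{2j}\le C\{1+P_r(x)\}$. Then $|P_r^{(i)}|\le C(1+P_r)^{1-i/(2j)}$. The variance of term $(r,i)$ in (A.1) is consequently at most
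$$C\,y_r^{2-i/j}\,(p_r^{1/j}/n_r)^i,\qquad1\le i\le2j.\tag{A.2}$$

**Proof of Theorem 1.** Let $J$ be the smallest integer with $\epsilon_J\le\eta/2$.

For the upper bound, take any $(j_r)$ that is feasible for $S(\epsilon-\eta)$, and replace $j_r$ by $\min(j_r,J)$. This does not increase the cost, and it leaves $\sum_rp_r\epsilon_{j_r}\le\epsilon-\eta/2$. If $j_r=0$, set $n_r=0$ and $\widehat P_r=1$. Otherwise set $P_r=Q_{j_r}$ and $n_r=Kp_r^{1/(2j_r)}$, with $K\ge1$. With $j=j_r$, the bound (A.2) becomes
$$CK^{-i}(y_r^2)^{1-i/(2j)}p_r^{i/(2j)}\le CK^{-1}(y_r^2+p_r).$$
Thus $\mathrm{Var}(\widehat H)\le C(1+\mu)^2/K$.

Reject when $\widehat H<\epsilon-\eta/4$. Under $H_0$ we have $\mu\ge\epsilon$, and on the planning range $\mu\le\epsilon-\eta/2$. In both cases $(1+\mu)/|\mu-\epsilon+\eta/4|\le C/\eta$. By Chebyshev's inequality, both error requirements hold for a sufficiently large constant $K$.

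For the lower bound, suppose that a test meets both requirements. A majority vote over independent repetitions reduces both errors to any chosen $\gamma>0$. By sufficiency, the repetitions can be simulated from one trial whose allocation is larger by a factor depending only on $(\alpha,\beta,\gamma)$. It is therefore enough to show that errors at most $\gamma$ require $N\ge S(\epsilon+\eta)$, for some $\gamma$ depending only on $(b/a,\eta)$.

Suppose that $N<S(\epsilon+\eta)$. Let $j_r$ be the largest $j\in\{1,\dots,J\}$ with $n_r^{2j}\ge p_r$, or zero if there is none. The cost of $(j_r)$ is at most $N$, so $\sum_rp_r\epsilon_{j_r}>\epsilon+\eta$.

For each $j<J$, apply Lemmas A.1(c) and A.2 with $m=j+1$ and large $d$. This gives a pair $(F_j,G_j)$ with equal moments through order $2j+1$ and $F_j(-\infty,0]\ge\epsilon_j-\eta/2$. Form two product priors by using $F_{j_r}$ and $G_{j_r}$, respectively, when $j_r<J$. When $j_r=J$, set $\delta_r=1$ under both.

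Under the first prior, $\mathrm EH\ge\epsilon+\eta/2$. Since $H\le1$, this implies $\mathrm P(H\ge\epsilon)\ge\eta/2$. The test therefore fails to reject with probability at least $(1-\gamma)\eta/2$.

The second prior is supported on the planning range. When $j_r<J$ we have $n_r^{2j_r+2}<p_r\le1$. By Lemma A.3, the likelihood ratio of the first mixture to the second has second moment at most $\prod_r(1+Cp_r)\le e^C$. The Cauchy–Schwarz inequality bounds the same non-rejection probability by $(e^C\gamma)^{1/2}$. This is a contradiction for small $\gamma$. ∎

**Proof of Theorem 2.** We first record two inequalities. By Hölder's inequality,
$$s\ge\sqrt{(2m)!}\,\|\boldsymbol u\|_\rho/N^m,\tag{A.3}$$
with equality when $n_r\propto u_r^\rho>0$.

Next, fix $\epsilon<y'<y<\epsilon_{m-1}$ and put $c_0=y'-\epsilon$. Suppose that $\boldsymbol P\in\mathcal K^k$ and $g\ge-c_0$. By Lemma A.1(c), the regions with $\ell(P_r)>t_0$ have total share at least $1-y'/y$. There are at least $ck$ of them, each with $u_r\ge c/k$. Hence
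$$g\ge-c_0\quad\Longrightarrow\quad\|\boldsymbol u\|_\rho\ge ck^{m-1/2}.\tag{A.4}$$

If $N=O(k^{1-1/(2m)})$, then (A.3) and (A.4) give a constant $c_1>0$ such that $s\ge c_1$ whenever $g\ge-c_0$. The choice $P_r=Q_m$ has $g>0$, so $0<\Lambda\le1/c_1$. By Lemma A.1(b) and compactness, $\Lambda$ is attained in $\mathcal K^k$.

*Step 1: the proposed test.* Let $\boldsymbol P^*\in\mathcal K^k$, fix $\tau\in(0,1)$, and set
$$P_r=(1-\tau)P_r^*+\tau Q_m.\tag{A.5}$$
These polynomials have bounded coefficients and dominate $\tau Q_m$, so (A.2) applies with $j=m$. Moreover, $u_r\asymp1/k$ and $s\asymp1$.

Write (A.1) as $\widehat H=\mu+L+L'$, where $L=\sum_ru_r\xi_{r,2m}$. The distribution of $L$ does not depend on $\boldsymbol\delta$, and its variance is $s^2$. The fourth moments of its summands total $O(1/k)$. By Lyapunov's theorem, $L/s$ is asymptotically standard normal.

For $i<2m$, the sum of (A.2) over regions is at most $Ck^{-i/(2m)}\sum_ry_r^{2-i/m}$. If $i\le m$, the last sum is at most $(1+\mu)^2$. If $m<i<2m$, concavity bounds it by $k^{i/m-1}(1+\mu)$. Consequently, for every $\boldsymbol\delta$,
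$$\mathrm E(L')^2\le C(1+\mu)^2k^{-1/(2m)}.$$
For any $\gamma>0$, it follows that
$$\mathrm P(U<H)\le\mathrm P\{L<-(z_\alpha-\gamma)s\}+\frac{C(1+\mu)^2k^{-1/(2m)}}{(\mu-H+\gamma s)^2}.$$
The last term tends to zero uniformly, because $H\le\min(\mu,1)$. This proves (5). On the planning range $\mu\le\epsilon-g\le1$, so the power is at least $\Phi(g/s-z_\alpha)-o(1)$.

Now let $\boldsymbol P^*$ attain $\Lambda$. The modification (A.5) does not decrease $g$. It increases $s$ by at most $C\tau$, with $C$ independent of $\tau$. Hence $g/s\ge\Lambda-C\tau$. Raising $z_\alpha$ by an arbitrarily small fixed amount gives level at most $\alpha$ for all large $k$. Thus $\mathrm{Pow}(\boldsymbol n)\ge\Phi(\Lambda-z_\alpha)-o(1)$.

*Step 2: least favorable priors.* In this step and the next, we assume only that
$$n_r\ge ck^{-1/(2m)},\qquad N\le Ck^{1-1/(2m)}.\tag{A.6}$$
Fix $\eta>0$ and define $\|\boldsymbol d\|_n^2=\sum_rn_r^{2m}d_r^2/(2m)!$. Let $\mathcal D$ be the set of nonnegative vectors with $\|\boldsymbol d\|_n\le\Lambda+\eta$.

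The function $\sum_rp_r\{e(P_r)+d_r\ell(P_r)\}$ is continuous, convex in $\boldsymbol P\in\mathcal K^k$, and affine in $\boldsymbol d\in\mathcal D$. Both sets are compact and convex. The minimax theorem and the Cauchy–Schwarz inequality give
$$\max_{\boldsymbol d\in\mathcal D}\sum_rp_rh(d_r)=\min_{\boldsymbol P\in\mathcal K^k}\{\epsilon-g+(\Lambda+\eta)s\}\ge\epsilon+3\gamma,$$
where $3\gamma=\min(c_0,\eta c_1)$. The inequality is immediate when $g<-c_0$. Otherwise it follows from $g\le\Lambda s$ and $s\ge c_1$.

Take a maximizing $\boldsymbol d$. By (A.6), $\sum_rd_r^2\le Ck$ and $\sum_rn_rk^{1/(2m)}\le Ck$. For a sufficiently large constant $B$, the regions with $d_r>B$ or $n_r>Bk^{-1/(2m)}$ therefore have total share at most $\gamma$. In these regions, reset $d_r=0$ and put $\delta_r=1$ under both priors.

In the remaining regions, round $d_r$ up to a positive multiple of $\eta B^{-m}$. This does not decrease $h(d_r)$, and it leaves $\|\boldsymbol d\|_n\le\Lambda+2\eta$. Assign to each such region the pair from Lemma A.2 with $d=d_r$ and $y_0=h(d_r)-\gamma$. These pairs can be taken from a finite collection that does not depend on $k$.

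Let $\Pi_F$ and $\Pi_G$ be the resulting product priors. The prior $\Pi_G$ is supported on the planning range. Under $\Pi_F$, we have $\mathrm EH\ge\epsilon+\gamma$ and $\mathrm{Var}(H)\le\sum_rp_r^2\to0$. A level $\alpha$ test thus rejects with probability at most $\alpha+o(1)$ under $\Pi_F$.

*Step 3: the power bound.* The likelihood ratio of the two mixtures is $\prod_r(1+V_r)$, with independent $V_r$ as in Lemma A.3 and $V_r=0$ in the regions set aside. Under $\Pi_G$,
$$\mathrm EV_r=0,\qquad\sum_r\mathrm EV_r^2=\|\boldsymbol d\|_n^2+o(1),\qquad\sum_r\mathrm EV_r^4=O(1/k).$$
Consider any subsequence along which $\|\boldsymbol d\|_n$ converges, say to $v$. Then $\sum_rV_r$ converges in distribution to $N(0,v^2)$. Also, $\sum_rV_r^2\to v^2$ and $\max_r|V_r|\to0$ in probability. The log likelihood ratio therefore converges to $N(-v^2/2,v^2)$, which is its distribution for two unit-variance normal laws whose means differ by $v$.

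By the Neyman–Pearson lemma, the limiting rejection probability under $\Pi_G$ is at most $\Phi(v-z_\alpha)$. Hence $\mathrm{Pow}(\boldsymbol n)\le\Phi(\Lambda+2\eta-z_\alpha)+o(1)$. Since $\eta$ is arbitrary, the proof is complete. ∎

**Proof of Theorem 3.** The choice $P_r=Q_m$, together with (A.4), shows that $\Gamma\asymp k^{m-1/2}$. By Lemma A.1(b) and compactness, the infimum is attained at some $\boldsymbol P^*\in\mathcal K^k$. By (A.3), every positive allocation satisfies
$$\Lambda(\boldsymbol n)\le(z_\alpha+z_\beta)(N/N^\circ)^m.$$

Suppose that $N\le(1-2\eta)N^\circ$. Add $\eta N^\circ/k$ to each $n_r$, which cannot reduce the attainable power. Now (A.6) holds and $\Lambda\le(1-\eta)^m(z_\alpha+z_\beta)$. By Steps 2 and 3, power $1-\beta$ is unattainable for large $k$.

Conversely, modify $\boldsymbol P^*$ as in (A.5). Subadditivity of $x^\rho$ and (A.4) show that $\|\boldsymbol u\|_\rho^\rho$ increases by a factor of at most $1+C\tau^\rho$, while $g$ does not decrease. Take $N=(1+\eta)N^\circ$ and $n_r\propto u_r^\rho$. Then $n_r\asymp k^{-1/(2m)}$, and equality holds in (A.3). For small $\tau$, the ratio $g/s$ exceeds $z_\alpha+z_\beta$ by a fixed positive amount. Step 1, with $z_\alpha$ raised slightly, gives level $\alpha$ and power $1-\beta$ for large $k$. Thus $N^*/N^\circ\to1$.

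For (i), let $P_r\in\mathcal K$, and let $\bar t$ be the average of $t_r=a\sqrt{\ell(P_r)}\in[0,1]$. The square root of a nonnegative quadratic with leading coefficient $\ell$ is $\sqrt\ell$-Lipschitz. Since $P_r(0)\ge1$, we obtain $e(P_r)\ge(1-t_r)^2$. When $g>0$, Jensen's inequality gives
$$\frac{\|\boldsymbol u\|_{2/3}}{g}\ge\frac{\sqrt k}{a^2}\cdot\frac{\bar t^{\,2}}{\epsilon-(1-\bar t)^2}\ge\frac{\sqrt k}{a^2}\cdot\frac{1-\epsilon}{\epsilon}.$$
Equality holds for $P_r(x)=\{1-(1-\epsilon)x/a\}^2$.

For (ii), use the increasing nodes
$$x_i=\frac{a+b}{2}-\frac{b-a}{2}\cos\frac{i\pi}{2m},\qquad i=0,\dots,2m-1.$$
At these nodes, $Q_m$ equals $\epsilon_m$ for even $i$ and zero for odd $i$. For $P\in\mathcal P_m$, Lagrange interpolation gives
$$P(0)=\ell(P)\prod_ix_i+\sum_i\lambda_iP(x_i),\qquad\lambda_i=\prod_{j\ne i}\frac{x_j}{x_j-x_i}.$$
The sign of $\lambda_i$ is $(-1)^i$. Therefore
$$1\le\ell(P)\prod_ix_i+e(P)\sum_{i\text{ even}}\lambda_i,\tag{A.7}$$
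with equality for $Q_m$.

From (4), $\ell_*=4^{2m-1}\epsilon_m/(b-a)^{2m}$. Write $(b+a)/(b-a)=\cosh\zeta$. The identity
$$\prod_{i=1}^{2m-1}\left(\cosh\zeta-\cos\frac{i\pi}{2m}\right)=\frac{\sinh(2m\zeta)}{2^{2m-1}\sinh\zeta}$$
yields $\ell_*\prod_ix_i=\tanh(m\zeta)\tanh(\zeta/2)=\kappa$.

For $P_r\in\mathcal K$, now put $t_r=\ell(P_r)/\ell_*\in[0,1]$. Then (A.7) becomes
$$e(P_r)\ge\epsilon_m+\frac{\epsilon_m\kappa}{1-\kappa}(1-t_r).$$
Using (6), Bernoulli's inequality and $t_r\le t_r^\rho$ in turn, we find
$$\frac{g}{\epsilon-\epsilon_m}\le1-\frac1\rho\sum_r\omega_r(1-t_r)\le\Big(\sum_r\omega_rt_r\Big)^{1/\rho}\le\frac{\|\boldsymbol u\|_\rho}{\ell_*\|\boldsymbol p\|_\rho}.$$
Equality holds throughout when every $P_r=Q_m$, a choice left unchanged by (A.5). This proves (ii). ∎

**Proof of Proposition 1.** In the original units, let $\xi_{ri}$ average the product of the values of $D-\delta_r$ over all sets of $i$ distinct patients in region $r$. Expanding the products shows that (A.1) still holds. The $\xi_{ri}$ are centered and uncorrelated, and
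$$\mathrm E\xi_{ri}^2\le\sigma^{2i}\Big/\binom{n_r}{i}=\{1+o(1)\}\,i!\,(\sigma^2/n_r)^i.$$
The bound on $L'$ in Step 1 is therefore unchanged.

A term in the expansion of $\mathrm E\xi_{r,2m}^4$ vanishes unless each patient in it appears at least twice. There are $O(n_r^{4m})$ such terms, and no patient appears more than four times. Thus $\mathrm E\xi_{r,2m}^4\le C(\sigma^2/n_r)^{4m}$. Along any sequence of permitted distributions, every subsequential limit of $L/s$ is consequently centered normal with variance at most 1, possibly zero. Since $z_\alpha,z_\beta>0$, the coverage and sample size arguments apply as before. Rounding the $n_r$ upward has no first-order effect. ∎

**Proof of Theorem 4.** Fix $q\in(\sqrt\epsilon,1)$, and choose $\theta\in(0,1)$ with $e^{-3\sqrt\theta}\ge q$. Call a region small if $n_r\le\theta/\log k$. If $N\le ck/\log k$ with $c$ sufficiently small, the small regions have total share at least $q$. In each of them,
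$$\phi(z-\sqrt{n_r})\ge q\,\phi(z)\qquad\text{for }|z|\le t:=2\sqrt{\log k}.$$

For each small region, draw independent variables $B_r\sim\mathrm{Bernoulli}(q)$ and $Z_r\sim N(0,1)$. Set $Z_r'=Z_r$ if $B_r=1$ and $|Z_r|\le t$. Otherwise draw $Z_r'$ from the density proportional to $\phi(z-\sqrt{n_r})-q\phi(z)I(|z|\le t)$. Then $Z_r'\sim N(\sqrt{n_r},1)$, which is the distribution of the standardized estimate when $\delta_r=1$.

Construct a second data set with effects $\delta_r=K(1-B_r)$ and standardized estimates $\sqrt{n_r}\delta_r+Z_r$ in the small regions. Elsewhere, use effect 1 and the same observations in both data sets. For the second configuration, $\mathrm EH\ge q^2>\epsilon$ and $\mathrm{Var}(H)\to0$. The test therefore rejects with probability at most $\alpha+o(1)$, uniformly in $K>0$.

Let $K\to\infty$ with $k$ fixed. The limiting probability that the second data set dominates the first in every region with $n_r>0$ is at least $1-k\,\mathrm P(|Z_r|>t)\ge1-2/k$. By monotonicity, the rejection probability at $\boldsymbol\delta=(1,\dots,1)$ is at most $\alpha+o(1)$. This is less than $1-\beta$ for large $k$. ∎
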